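# Three Diagrams Beyond the Rings: a Limit to Planar Resummations in the Inverse Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy of a spin system or a liquid with prescribed pair correlations has a diagrammatic expansion, in which one usually resums rings and watermelons. We determine what such resummations achieve in the worst case. Take Ising spins with magnetizations bounded away from $\pm1$, whose off-diagonal correlation matrix has entries of size at most $\varepsilon$ and operator norm at most $r\ll(\ln 1/\varepsilon)^{-3}$. The rings and three further diagrams then give the entropy per spin up to $O(r^2\varepsilon^2)$, uniformly in the system size. These diagrams are the third-order watermelon, the tetrahedron and the nonplanar graph $K_{3,3}$. For equal nonzero magnetizations and $r\gg\varepsilon^{1/6}$, each of the three is needed. In particular, we construct two data sets on which all planar diagrams agree, yet whose entropies per spin differ at order $r^8\varepsilon$. No resummation of planar diagrams can remove this error. For simple liquids we prove corresponding statements term by term.

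## 1. Motivations

In the inverse problem one is given averages and pair correlations, and looks for the entropy and the couplings of the pairwise model that reproduces them. Kühn and van Wijland [1] set up a diagrammatic expansion for this purpose around independent, non-Gaussian variables. It contains the Sessak–Monasson series for Ising spins [2] and the Morita–Hiroike series for liquids [3]. For a liquid, only rings, watermelons and two-particle irreducible diagrams survive. The first two families can be summed in closed form. We ask how much is gained by summing them, and how much could be gained by summing larger families.

Counting edges does not answer this, because correlations can be weak in two senses. Each of them may be small, of size $\varepsilon$, while their collective strength, the operator norm $r$, is much larger. The ring with $n$ edges can be of order $r^n$ per site however small $\varepsilon$ is. What matters is the number of factors $\varepsilon$ that a diagram must carry.

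Earlier work mostly identifies the diagrams that carry none. Mingo and Speicher [4] bounded bridgeless diagrams by operator norms. Maillard et al. [5] studied the dominance of rings for rotationally invariant random couplings. Kühn [6] derived the cancellations behind it and applied them to entropy estimates. Gorini et al. [7] treated deterministic delocalized matrices, including Walsh–Hadamard matrices. They proved that bridgeless diagrams other than cacti are subextensive when summed over distinct sites. Montanari and Ren [8] showed, under a spectral condition and with bounded row sums, that the limiting densities of *all* diagrams in the couplings determine the free energy density.

Here we find the complete next order, and show that planar diagrams do not determine it. For equal magnetizations with skewness $\gamma\neq0$, and $\varepsilon^{1/6}\ll r\ll(\ln1/\varepsilon)^{-3}$, the worst-case errors per spin have the following upper limits as $\varepsilon\to0$.

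| Approximation | Error |
|---|---|
| All rings | $\gamma^2r^2\varepsilon/12$ |
| All rings and watermelons | $\gamma^4r^5\varepsilon/24$ |
| Best function of all planar diagrams | between $\gamma^6r^8\varepsilon/384$ and $\gamma^6r^8\varepsilon/72$ |
| All rings and three diagrams | $O(r^2\varepsilon^2)$ |

For $r=\varepsilon^\delta$ with small $\delta$, the first three errors are nearly of order $\varepsilon$, while the last is below $\varepsilon^2$.

Section 2 fixes the notation and Section 3 develops the power counting. Section 4 applies it to the Ising model, and Section 5 constructs the lower bounds. Liquids are treated in Section 6. Two longer proofs are left to the appendix.

## 2. The effective potential and its diagrams

Consider $N$ spins $\sigma_x=\pm1$ with magnetizations $|m_x|\le m_*<1$. Let $\mu_0$ be the product measure with these magnetizations, and write $\langle\cdot\rangle_0$ for its averages. Put
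$$\psi_x=\frac{\sigma_x-m_x}{\sqrt{1-m_x^2}},\qquad \gamma_x=\langle\psi_x^3\rangle_0=\frac{-2m_x}{\sqrt{1-m_x^2}} .$$
The data are the correlations $A_{xy}=\langle\psi_x\psi_y\rangle$ for $x\ne y$, and we set $A_{xx}=0$. For $0<\varepsilon\le r$, let $\mathcal D(r,\varepsilon)$ be the set of real symmetric matrices with zero diagonal, of any size, such that
$$\|A\|\le r,\qquad \max_{x,y}|A_{xy}|\le\varepsilon .$$
Here $\|\cdot\|$ is the operator norm. Constants $c,C>0$ depend at most on $m_*$ and may change from line to line.

Let $\Gamma(A)$ be the least relative entropy with respect to $\mu_0$ of a measure with the given magnetizations and correlations. This is the interacting part of the second Legendre transform of [1], that is, the entropy of $\mu_0$ minus the maximal entropy. When an Ising model reproduces the data, it is the unique minimizer, and $\partial\Gamma/\partial A_{xy}$ is its coupling between $\psi_x$ and $\psi_y$.

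A *diagram* is a multigraph $G=(V,E)$ with a weight function $w_v$ at each node. Its value is
$$\sum_{x:V\to\{1,\dots,N\}}\ \prod_{v\in V}w_v(m_{x_v})\prod_{uv\in E}A_{x_ux_v}.$$
We write $G(A)$ when all weights are $1$, and $G_\gamma(A)$ when every node carries $\gamma_x$. The *mass* of a linear combination of diagrams is the sum, over its terms, of the absolute value of the coefficient times $\prod_v\sup|w_v|$.

The rings sum to
$$\Gamma_{\rm ring}(A)=\sum_{n\ge2}\frac{(-1)^n}{2n}\operatorname{tr}A^n=-\tfrac12\ln\det(I+A).$$
A *skeleton* is a connected multigraph without loops or bridges in which every node has degree at least three. A double edge counts as a cycle. The smallest skeleton is the watermelon $\Theta$, made of two nodes and three edges.

## 3. Counting powers of the largest correlation

### 3.1 Sweeping through a diagram

Call a set of edges a *front* if it and its complement both form connected subgraphs. The empty set counts as connected. In a connected bridgeless graph, every single edge is a front. A *sweep* is an ordering of the edges whose initial segments are all fronts. Two edge sets *touch* if they share a node.

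The following is a version of the classical $st$-numbering argument [9].

**Lemma 1.** *Partition the edges of a connected graph into blocks that are fronts. Any chain of fronts that are unions of blocks can be refined to a chain from $\emptyset$ to $E$ that grows by one block at a time.*

*Proof.* Add $\emptyset$ and $E$ to the chain, and let $P\subset P'$ be consecutive members that differ by at least two blocks. If $P=\emptyset$, insert any block of $P'$. If $P'=E$, insert the complement of any block outside $P$.

Otherwise, consider the blocks $b\subset P'\setminus P$ that touch $P$. There is one, since $P'$ is connected. Let $R(b)$ be the component of $E\setminus(P\cup b)$ that contains $E\setminus P'$, and choose $b$ with $R(b)$ largest. Suppose $E\setminus(P\cup b)$ has another component. Since $E\setminus b$ is connected, this component contains a block $b'$ touching $P$. Then $R(b')\supset R(b)\cup b$, a contradiction. So $P\cup b$ is a front, and we insert it. ∎

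An edge is *idle* in a sweep if, at each of its two ends, it is neither the first nor the last edge to appear. Let $\omega(G)$ be the largest number of idle edges in a sweep of $G$. The next bound refines that of [4] by a factor $\varepsilon/r$ for each idle edge.

**Lemma 2.** *Let $G$ be connected, loopless and bridgeless, with $n\geq2$ edges and weights bounded by $1$. For $A\in\mathcal D(r,\varepsilon)$, its absolute value is at most*
$$N\,r^{\,n-\omega(G)}\,\varepsilon^{\,\omega(G)}.\tag{1}$$

*Proof.* Fix a sweep $e_1,\dots,e_n$. Multiply the factors of the first $k$ edges and the weights of their nodes, and sum over the nodes that meet no later edge. This gives a function $\Psi_k$ of the labels of the nodes shared by the first $k$ edges and the rest. Its $\ell^2$ norm starts at $\|\Psi_1\|_2\le\|A\|_{\rm HS}$, the Hilbert–Schmidt norm.

For $1<k<n$, the edge $e_k$ is not first at both ends, because initial segments are connected. It is not last at both ends, because final segments are connected. It is not both first and last at one end, because degrees are at least two. Up to weights, which do not increase norms, four operations remain.

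| Role of the edge $xy$ | Operation | Norm at most |
|---|---|---|
| idle | $\Psi(x,y,\cdot)\mapsto A_{xy}\Psi(x,y,\cdot)$ | largest entry |
| first at $y$ only | $\Psi(x,\cdot)\mapsto A_{xy}\Psi(x,\cdot)$ | largest $\ell^2$ norm of a row |
| last at $y$ only | $\Psi(x,y,\cdot)\mapsto\sum_yA_{xy}\Psi(x,y,\cdot)$ | largest $\ell^2$ norm of a row |
| last at $x$, first at $y$ | $\Psi(x,\cdot)\mapsto\sum_xA_{xy}\Psi(x,\cdot)$ | operator norm |

The first norm is at most $\varepsilon$ and the others are at most $r$. By Cauchy–Schwarz, the value of the diagram is bounded by $\|\Psi_{n-1}\|_2\|A\|_{\rm HS}$. Finally, $\|A\|_{\rm HS}^2\le Nr^2$. ∎

The proof allows a different, not necessarily symmetric, matrix on each edge. The first and last edges then cost their Hilbert–Schmidt norms, and every other edge costs at most its operator norm.

### 3.2 The three exceptional skeletons

**Lemma 3.** *Every skeleton has $\omega\ge1$. Every skeleton other than $\Theta$, $K_4$ and $K_{3,3}$ has $\omega\ge2$.*

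*Proof.* We first claim that if a nonempty connected edge set $S$ is disjoint from some cycle, then it is disjoint from a cycle that is a front.

Enlarge $S$ to a maximal connected set whose complement $D$ still contains a cycle. By maximality, an edge of $D$ that touches $S$ lies on every cycle of $D$. In particular $D$ has no node of degree one, since the edge at such a node would touch $S$. Take an edge $f\in D$ touching $S$. Then $D-f$ is a forest whose only possible leaves are the ends of $f$. It is therefore a path, and $D$ is a cycle. This proves the claim.

Applying the claim to a single edge gives a cycle $Z$ that is a front. For $e\in Z$, the set $Z-e$ is a front too, so Lemma 1 gives a sweep beginning with $Z-e$ and then $e$. Both ends of $e$ meet an earlier edge of $Z$. They also meet a later edge, since their degrees are at least three. Thus $e$ is idle.

If $G$ has two edge-disjoint cycles, two applications of the claim give edge-disjoint cycles $Z_1,Z_2$ that are both fronts. Choose $e_i\in Z_i$ and refine the chain
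$$Z_1-e_1\ \subset\ Z_1\ \subseteq\ E\setminus Z_2\ \subset\ E\setminus(Z_2-e_2)$$
to a sweep. Both $e_1$ and $e_2$ are idle.

It remains to list the skeletons without two edge-disjoint cycles, a classical exercise (compare [10]). Let there be $k$ nodes and $n\ge3k/2$ edges, and let a shortest cycle have length $g$. Removing its edges leaves a forest, so $n-g\le k-1$ and hence $k\le2g-2$.

- If $g\ge5$, the nodes of this cycle have distinct neighbours outside it, so $k\ge2g$. This is impossible.
- If $g=4$, then $k\le6$. The neighbourhoods of two adjacent nodes are disjoint independent sets of size at least three, which forces $G=K_{3,3}$.
- If $g=3$, the graph is simple and $k\le4$, so $G=K_4$.
- If $g=2$, then $k=2$ and $n\le3$, so $G=\Theta$. ∎

## 4. Effective potential for the Ising model

Two facts are needed to use this counting. The series must contain only rings and skeletons, which is a form of the cancellations studied in [1, 6]. Its remainder must also be controlled uniformly in $N$. We prove both in Appendix 8.1. Let $\Gamma_n$ be the term of degree $n$ in the Taylor series of $\Gamma$ at $A=0$.

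**Proposition 4.** *For $n\ge2$, the difference $\Gamma_n-\frac{(-1)^n}{2n}\operatorname{tr}A^n$ is a linear combination of skeleton diagrams with $n$ edges. This combination does not depend on $N$ and has mass at most $(Cn^3)^n$. If $p\ge2$ and $p\|A\|\le c$, then an Ising model reproduces the data, and*
$$\Big|\Gamma(A)-\sum_{n=2}^{p+1}\Gamma_n(A)\Big|\le N2^{-p}.$$

### 4.1 The weights of the three diagrams

Let $G$ be $\Theta$, $K_4$ or $K_{3,3}$, placed on distinct sites. The monomial $\prod_{xy\in E}A_{xy}$ does not occur in a ring, since its degrees are odd. It does not occur in any other skeleton either, since identifying two nodes of a skeleton creates a degree of at least six. Its coefficient in $\Gamma$ therefore determines the total contribution of the diagrams of shape $G$.

**The watermelon.** For two spins with correlation $a$,
$$\Gamma^{xy}(a)=\big\langle(1+a\psi_x\psi_y)\ln(1+a\psi_x\psi_y)\big\rangle_0=\frac{a^2}2-\gamma_x\gamma_y\frac{a^3}6+O(a^4).\tag{2}$$
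The contribution is thus $-\Theta_\gamma(A)/12$.

**The tetrahedron and $K_{3,3}$.** The observables $\psi_x$ and $\psi_x\psi_y$ are centred and orthonormal under $\mu_0$. We use the usual tree formula for the derivatives of a Legendre transform. It expresses our coefficient as a sum over trees whose leaves are the edges $xy$ of $G$, carrying the observables $\psi_x\psi_y$. Each inner branch is summed over all the observables. Each inner vertex has degree at least three and contributes minus the joint cumulant of its branches.

A cumulant vanishes if some site occurs in exactly one of its arguments. Hence, in a nonzero term, the branches containing a site $x$ form a forest that ends only at leaves of the tree. Exactly three leaves contain $x$, so this forest is a single tree joining all three.

An inner branch splits $E$ into two parts with at least two edges each. By the above, it contains every site common to both parts, so there are at most two such sites. Each part meets at least three sites, because $G$ is simple. The common sites would then disconnect $G$, which is 3-connected. So there is no inner branch, and the coefficient is minus the joint cumulant of the $\psi_x\psi_y$, $xy\in E$.

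In the moment–cumulant formula, a partition of $E$ contributes only if it keeps the three edges at each site together. Since $G$ is connected, only the one-block partition does so. The coefficient is therefore $-\prod_x\gamma_x$. Dividing by the numbers of automorphisms, $24$ and $72$, leads us to define
$$\Gamma_\star(A)=-\frac12\ln\det(I+A)-\frac{\Theta_\gamma(A)}{12}-\frac{(K_4)_\gamma(A)}{24}-\frac{(K_{3,3})_\gamma(A)}{72}.\tag{3}$$

### 4.2 The remainder

**Theorem 1.** *Let $|m_x|\le m_*<1$, $r\le c$ and $A\in\mathcal D(r,\varepsilon)$. Then an Ising model reproduces the data, and*
$$|\Gamma(A)-\Gamma_\star(A)|\le CN\big(r^2\varepsilon^2+e^{-c\,r^{-1/3}}\big).\tag{4}$$

The exponential term is smaller than every power of $\varepsilon$ when $r\ll(\ln1/\varepsilon)^{-3}$.

*Proof.* Apply Proposition 4 with $p=\lfloor c'r^{-1/3}\rfloor$. Choose $c'$, and then the upper bound on $r$, so small that $C(p+1)^3r\le\frac12$, $pr\le c$ and $p\ge8$. The Taylor remainder and the rings with more than $p+1$ edges are each at most $N2^{-p}$.

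The three exceptional skeletons give the corresponding terms of (3). Every other skeleton has at least four edges. By Lemmas 2 and 3, their total is at most
$$N\sum_{n=4}^{p+1}(Cn^3)^nr^{n-2}\varepsilon^2\le Nr^2\varepsilon^2\sum_{n\ge4}(Cn^3)^4\,2^{4-n}.$$
The last series converges. ∎

## 5. What resummations cannot achieve

In this section all magnetizations equal a fixed $m$ with $0<|m|<1$, so that $\gamma_x=\gamma\neq0$. Summing the rings and all two-site diagrams, as in [2], gives
$$\Gamma_{\rm pair}(A)=\Gamma_{\rm ring}(A)+\sum_{x<y}\Big[\Gamma^{xy}(A_{xy})+\tfrac12\ln(1-A_{xy}^2)\Big].$$

More generally, call an approximation *planar* if it is any function of $m$, $N$ and the values $G(A)$ of all planar multigraphs $G$. Neither linearity nor continuity is required. This covers rings, watermelons and their nestings, as well as ladders, wheels and the tetrahedron.

Let $r=r(\varepsilon)$ be a continuous function such that, as $\varepsilon\to0$,
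$$\varepsilon/r^6\to0,\qquad r\,(\ln1/\varepsilon)^3\to0.\tag{5}$$
Examples are $r=\varepsilon^\delta$ with $0<\delta<1/6$, and $r=(\ln1/\varepsilon)^{-4}$. The worst-case error per spin of an approximation $F$ is
$$\operatorname{err}(F)=\sup_{A\in\mathcal D(r,\varepsilon)}\frac{|\Gamma(A)-F(A)|}{N}.$$

**Theorem 2.** *For equal nonzero magnetizations and under (5),*
$$\limsup_{\varepsilon\to0}\frac{\operatorname{err}(\Gamma_{\rm ring})}{r^2\varepsilon}=\frac{\gamma^2}{12},\qquad \limsup_{\varepsilon\to0}\frac{\operatorname{err}(\Gamma_{\rm pair})}{r^5\varepsilon}=\frac{\gamma^4}{24}.$$
*Every planar approximation $F$ satisfies*
$$\limsup_{\varepsilon\to0}\frac{\operatorname{err}(F)}{r^8\varepsilon}\ge\frac{\gamma^6}{384}.$$
*For the planar approximation obtained by dropping $K_{3,3}$ from (3), this upper limit is at most $\gamma^6/72$. In contrast, $\operatorname{err}(\Gamma_\star)=O(r^2\varepsilon^2)=o(r^8\varepsilon)$.*

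The upper bounds follow at once. By (5), the right-hand side of (4) is $O(Nr^2\varepsilon^2)=o(Nr^8\varepsilon)$. By (2), $\Gamma_{\rm pair}=\Gamma_{\rm ring}-\Theta_\gamma/12+O(Nr^2\varepsilon^2)$. By Lemmas 2 and 3,
$$|\Theta(A)|\le Nr^2\varepsilon,\qquad|K_4(A)|\le Nr^5\varepsilon,\qquad|K_{3,3}(A)|\le Nr^8\varepsilon .\tag{6}$$

The lower bounds come from three constructions. Each prescribes a sequence of values of $r/\varepsilon$ tending to infinity. All large values are attained, since $r(\varepsilon)/\varepsilon$ is continuous and diverges as $\varepsilon\to0$.

### 5.1 Rings

Let $\Pi$ be the incidence matrix of a projective plane of prime order $q$. It has size $d=q^2+q+1$ and $q+1$ ones in each row and column. Subtracting $(q+1)/d$ from every entry gives a matrix $\Pi_0$ with entries in $[-1,1]$ and $\Pi_0\Pi_0^{\rm T}=q(I-\mathbf 1\mathbf 1^{\rm T}/d)$. Take
$$A=\varepsilon\begin{pmatrix}0&\Pi_0\\ \Pi_0^{\rm T}&0\end{pmatrix},\qquad r/\varepsilon=\sqrt q .$$
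The cubes of the entries in a row of $\Pi_0$ sum to $q+O(1)$, so $\Theta(A)\sim Nq\varepsilon^3=Nr^2\varepsilon$. With (4) and (6), this proves the first equality of Theorem 2.

### 5.2 Rings and watermelons

For $x=(a,b)\in\mathbb F_2^k\times\mathbb F_2^k$, let $f(x)=a\cdot b$. Put $d=4^k$ and $H_{xy}=(-1)^{f(x+y)}$. The form $f(x+y)+f(x)+f(y)$ is bilinear and nondegenerate, so $H^2=dI$. Expanding with this form gives
$$\sum_{1\le i<j\le4}f(x_i+x_j)=f(x_1+x_2+x_3+x_4)\pmod 2 .$$
Since $\sum_x(-1)^{f(x)}=\sqrt d$, we obtain $K_4(H)=d^{7/2}$. Removing the diagonal of $H$ affects at most $6d^3$ terms of this sum.

Take $A=\varepsilon(H-I)$ and $r/\varepsilon=\sqrt d+1$. Then $A\in\mathcal D(r,\varepsilon)$ and $K_4(A)\sim Nr^5\varepsilon$, which proves the second equality.

### 5.3 All planar diagrams

We use a signed version of the parity construction of Cai, Fürer and Immerman [11]. That its twist over $K_{3,3}$ is invisible to planar graphs is known from the theory of quantum isomorphism [12, 13]. We give a direct proof using the Mermin–Peres square [14], following an argument of Arkhipov [15].

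Fix a node $v_0$ of $K_{3,3}$. Put $s_{v_0}=\pm1$, and $s_v=1$ at the other nodes. Index a $24\times24$ matrix $B^\pm$ by the pairs $(v,a)$, where $a$ assigns to the three edges at $v$ signs with product $s_v$. Set
$$B^\pm_{(u,a),(v,b)}=\begin{cases}a_eb_e/4&\text{if } e=uv\text{ is an edge},\\ 0&\text{otherwise.}\end{cases}$$
For each node $v$ and edge $e$ at $v$, consider the vector with entries $a_e/2$ on the indices $(v,a)$ and zero elsewhere. These vectors are orthonormal. The matrix $B^\pm$ exchanges the two vectors of each edge and vanishes on the orthogonal complement of their span. Hence $\|B^\pm\|=1$.

**Lemma 5.** *We have $G(B^+)=G(B^-)$ for every planar multigraph $G$, whereas $K_{3,3}(B^\pm)=\pm9/8$.*

*Proof.* Group the terms of $G(B^\pm)$ according to the homomorphism $\varphi:G\to K_{3,3}$ that they define. At a node $w$ of $G$, count how many incident edges are sent to each of the three edges at $\varphi(w)$. The sum over the signs at $w$ equals

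- $4$ if all three counts are even,
- $4s_{\varphi(w)}$ if all three are odd, in which case we call $w$ *odd*,
- $0$ otherwise.

For $G=K_{3,3}$, a nonzero term needs every count to be $1$, so $\varphi$ is one of the $72$ automorphisms. The value is $\pm72\cdot4^6/4^9=\pm9/8$.

Now let $G$ be planar, and without loss of generality connected. It suffices to show that a contributing $\varphi$ sends an even number of odd nodes to $v_0$. With Pauli matrices $X,Y,Z$, form the array
$$\begin{matrix}Z\otimes I&I\otimes Z&Z\otimes Z\\ I\otimes X&X\otimes I&X\otimes X\\ Z\otimes X&X\otimes Z&Y\otimes Y\end{matrix}$$
Its entries square to the identity and commute within each row and column. Every row and column has product $I$, except the last column, which has product $-I$. Identify the rows and columns with the nodes of $K_{3,3}$, the last column being $v_0$, and identify the entries with the edges.

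Through $\varphi$, each edge of $G$ receives a matrix. In a plane drawing of $G$, the clockwise product around $w$ is $-I$ if $w$ is odd and $\varphi(w)=v_0$. It is $I$ otherwise.

Contract an edge between two distinct nodes, and let $P$ be its matrix. The products at its ends can be written $UP$ and $PU'$. The new node has product $UU'=(UP)(PU')$, so the two signs multiply. After contracting a spanning tree, one node remains, carrying noncrossing loops. Its product reduces to $I$ by cancelling adjacent equal factors. The number of signs $-1$ is therefore even. ∎

To make the entries small, we tensor with the Walsh–Hadamard matrix $W_{xy}=(-1)^{x\cdot y}$ on $\mathbb F_2^k$, of size $d=2^k$ and norm $\sqrt d$. This matrix has a large $K_{3,3}$ diagram:
$$K_{3,3}(W)=\sum_{x_1,x_2,x_3}\Big(\sum_y(-1)^{y\cdot(x_1+x_2+x_3)}\Big)^3=d^5 .$$
Take
$$A^\pm=\frac r{\sqrt d}\,B^\pm\otimes W,\qquad r/\varepsilon=4\sqrt d,\qquad N=24d.$$
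Both matrices lie in $\mathcal D(r,\varepsilon)$. Diagram values are multiplicative under tensor products. Hence all planar diagrams agree on $A^+$ and $A^-$, while
$$K_{3,3}(A^\pm)=\pm\tfrac98\,r^9\sqrt d=\pm\tfrac3{16}\,Nr^8\varepsilon .\tag{7}$$
Theorem 1 now gives
$$\Gamma(A^-)-\Gamma(A^+)=\Big(\frac{\gamma^6}{192}+o(1)\Big)Nr^8\varepsilon .$$
A planar approximation takes the same value on both data sets, so it misses one of them by at least half of this difference. This completes the proof of Theorem 2. ∎

## 6. The same counting for simple liquids

Consider a liquid in a finite volume, with density $\rho$, mean particle number $N=\int\rho$ and total correlation function $h=g-1$. Diagrams now carry $h$ on their edges, and their nodes are integrated against $\rho(x)\,dx$. The expansion of [3], rederived in [1], is the formal series
$$\sum_{n\ge2}\frac{(-1)^n}{2n}\operatorname{tr}h^n+\sum_{n\ge3}\frac{(-1)^n}{2n(n-1)}\iint h(x,y)^n\rho(x)\rho(y)\,dx\,dy-\sum_G\frac{G(h)}{|\operatorname{Aut}G|}.\tag{8}$$
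The last sum runs over the two-particle irreducible diagrams, which are the simple 3-connected graphs.

For $0<\varepsilon\le r$, assume that $h$ has norm at most $r$ as an operator on $L^2(\rho)$, and that
$$\sup_x\int h(x,y)^2\rho(y)\,dy\le r^2,\qquad\sup|h|\le\varepsilon .$$
In a homogeneous periodic liquid, the operator norm is $\sup_k|S(k)-1|$, where $S$ is the structure factor. Here $r$ need not be small.

**Theorem 3.** *Under these assumptions, the following statements hold term by term in (8).*

1. *The diagrams $\Theta$, $K_4$ and $K_{3,3}$ obey (6). Every other diagram with $n$ edges that is not a ring is bounded by $Nr^{n-2}\varepsilon^2$.*
2. *For every $j$, all but finitely many of the diagrams that are not rings are bounded by $Nr^{n-j}\varepsilon^j$.*
3. *Whenever $r/\varepsilon=4\cdot2^{k/2}$ with $k\in\mathbb N$, there are two such kernels, not translation invariant, that agree on all planar diagrams and whose ninth-order terms differ by $Nr^8\varepsilon/192$.*

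*Proof.* The proof of Lemma 2 uses only the three norms just assumed, so it holds in $L^2(\rho)$. Lemma 3 then gives the first statement.

For the second, the watermelon with $n$ edges is bounded by $Nr^2\varepsilon^{n-2}$. For simple skeletons, we show in Appendix 8.2 that $\omega(G)\ge c\sqrt{n/\ln n}$.

For the third, divide the volume into $24d$ cells of unit mass, with $d=2^k$, and let $h$ take the values of $A^\pm$ on pairs of cells. The only nonplanar diagram with nine edges is $K_{3,3}$, so (7) gives the result. ∎

## 7. Outlook

Ordered by the size of the individual correlations, the weak-correlation series consists of the rings, then three diagrams, then everything else. Summing the infinite family of watermelons is no more accurate, in the worst case, than keeping its first member. Removing the error linear in $\varepsilon$ requires a nonplanar diagram of ninth order. This is an effect of skewness: at zero magnetization all three diagrams vanish, and Theorem 1 applies to the rings alone.

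Three questions remain. Theorem 2 requires $r$ to tend to zero, at least logarithmically in $\varepsilon$, and we have not proved it at fixed $r$. The constant for the best planar approximation is determined only within a factor $16/3$. For liquids, our statements concern the terms of the series and not its sum. Our examples are also highly structured, and it would be useful to know how large the three diagrams are on measured data.

## 8. Appendix

### 8.1 Proof of Proposition 4

An *open diagram* has two roots, possibly equal, and becomes connected and bridgeless when an edge is added between them. Loops are allowed. Fixing the labels of the roots defines a matrix. Replacing an edge of a connected bridgeless graph by an open diagram leaves it connected and bridgeless.

If the edges of an open diagram $T$ carry matrices $B^e$, then, as in [4],
$$\|T\|\le\prod_e\|B^e\|\prod_v\sup|w_v| .\tag{9}$$
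To see this, absorb the loops into the weights. For unit vectors $u,u'$, write $u^{\rm T}Tu'$ as a closed diagram with one extra node. This node is joined to the roots by the matrices whose only nonzero row, the first, is $u$ and $u'$ respectively. Lemma 1 gives a sweep that starts and ends with these two edges. The remark after Lemma 2 then gives (9).

**The covariance at fixed magnetization.** We use the Polchinski equation; see [16] for background. For a symmetric matrix $L$, let
$$\mathcal W(t,j)=\ln\sum_\sigma e^{t\sigma^{\rm T}L\sigma/2+j\cdot\sigma},\qquad m=\nabla_j\mathcal W,\qquad\chi=\nabla_j^2\mathcal W .$$
Then $\partial_t\mathcal W=\frac12\operatorname{tr}L(\chi+mm^{\rm T})$. Put
$$\mathcal L=\partial_t-\tfrac12\operatorname{tr}(L\nabla_j^2)-(Lm)\cdot\nabla_j .$$
Differentiating in $j$ gives $\mathcal Lm=0$ and $\mathcal L\chi=\chi L\chi$. For a function $f(t,m)$, the chain rule gives
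$$\mathcal Lf=\partial_tf-\tfrac12\sum_{x,y}(\chi L\chi)_{xy}\,\partial_{m_x}\partial_{m_y}f .\tag{10}$$
The map $j\mapsto m$ is an analytic diffeomorphism onto $(-1,1)^N$. In the variables $(t,m)$ we thus have
$$\partial_t\chi=\chi L\chi+\tfrac12\sum_{x,y}(\chi L\chi)_{xy}\,\partial_{m_x}\partial_{m_y}\chi,\qquad\chi|_{t=0}=\chi_0=\operatorname{diag}(1-m_x^2).\tag{11}$$

Let $\chi_n$ be the Taylor coefficient of $t^n$. The first term of (11) joins open diagrams in series. The second attaches the roots of one open diagram to nodes of another. By induction, $\chi_n$ is a combination of open diagrams with $n$ edges $L$, whose weights are monomials of total degree at most $2n+2$.

With weights bounded on $[-1,1]$, the masses $M_n$ of these combinations satisfy $M_0=2$ and
$$(n+1)M_{n+1}\le\sum_{i+k=n}M_iM_k+2(n+1)^2\sum_{i+k+l=n}M_iM_kM_l .$$
For $n\le p$, the mass $M_n$ is therefore at most the coefficient of $t^n$ in the solution of $f=2+3ptf^3$. This gives
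$$M_n\le2(81p)^n\qquad(n\le p).\tag{12}$$

**The remainder.** Given couplings $J$ with zero diagonal, take $L=J+\|J\|I$, which is positive semidefinite. The diagonal of $L$ does not affect the measure, so $L$ and $J$ give the same $\chi$ and the same $\chi_n$. Let $\tilde\chi=\sum_{n\le p}t^n\chi_n$, and suppose that $\lambda=81p\|L\|$ is below a small absolute constant. By (9) and (12), the following hold for all $t\in[0,1]$ and all $m$.

- We have $\|\tilde\chi\|\le3$.
- The map $\mathcal T[B]=B+\frac12\sum_{x,y}B_{xy}\partial_{m_x}\partial_{m_y}\tilde\chi$ satisfies $\|\mathcal T[B]\|\le C\|B\|$, since $B$ enters as one more edge.
- The residual $R=\mathcal T[\tilde\chi L\tilde\chi]-\partial_t\tilde\chi$ contains only powers $t^n$ with $n\ge p$. Hence $\|R\|\le C\|L\|\sum_{n\ge p}(n+1)^4\lambda^n\le C\|L\|(16\lambda)^p$.

Return to the variables $(t,j)$. By (10),
$$\mathcal L(\chi-\tilde\chi)=\mathcal T[\chi L\chi-\tilde\chi L\tilde\chi]+R .$$
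Since $L$ is positive semidefinite, $\partial_t-\mathcal L$ generates a diffusion. Its drift, and all the functions involved, are smooth with bounded derivatives. The Feynman–Kac formula therefore shows that $\eta(t)=\sup_j\|\chi-\tilde\chi\|$ obeys
$$\eta(t)\le C\|L\|\int_0^t\big[\eta(s)(\eta(s)+6)+(16\lambda)^p\big]\,ds .$$
The function $\eta$ is continuous and $\eta(0)=0$. Gronwall's inequality, applied as long as $\eta\le1$, yields
$$\eta(1)\le C\|L\|(16\lambda)^p.\tag{13}$$

**Inversion.** Now fix $m$ with $|m_x|\le m_*$. Let $\hat J=\chi_0^{1/2}J\chi_0^{1/2}$ be the coupling matrix of the $\psi_x$. The correlations are $\mathcal A(\hat J)=\chi_0^{-1/2}\chi\,\chi_0^{-1/2}-I$, evaluated at $t=1$. Equation (11) gives $\chi_1=\chi_0J\chi_0$, so the Taylor polynomial of $\mathcal A$ is
$$\tilde{\mathcal A}(\hat J)=\hat J+\sum_{n=2}^p\mathcal A_n(\hat J).$$
By (12) with $p=n$, the term $\mathcal A_n$ has mass at most $(Cn)^n\le(C'p)^{n-1}$. Both maps preserve the space of symmetric matrices with zero diagonal.

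Put $r=\|A\|$ and let $pr\le c$. On the ball $\|\hat J\|\le2r$, the map $\tilde{\mathcal A}-\mathrm{id}$ is $\frac14$-Lipschitz by (9), and $\|\mathcal A-\tilde{\mathcal A}\|\le2^{-p}r$ by (13). The map $\hat J\mapsto A+\hat J-\mathcal A(\hat J)$ thus sends this ball into itself. Brouwer's theorem gives a point $\hat J(A)$ of the ball that solves the inverse problem.

The formal inverse $\sum_n\hat J_n(A)$ of $\tilde{\mathcal A}$ is obtained by substituting open diagrams for edges. Its masses are bounded by the coefficients of the solution $z(a)$ of
$$z=a+\sum_{n\ge2}(C'p)^{n-1}z^n,$$
and hence by $(Cp)^{n-1}$. For small $c$, the formal inverse converges to a solution of $\tilde{\mathcal A}(\hat J)=A$ in the same ball, and its tail beyond order $p$ is at most $2^{-p}r$. Comparing the two solutions by the Lipschitz bound gives
$$\Big\|\hat J(A)-\sum_{n\le p}\hat J_n(A)\Big\|\le3r\,2^{-p}.$$

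We insert this into $\Gamma(A)=\frac12\int_0^1\operatorname{tr}\big(A\hat J(sA)\big)\,ds$ and obtain the remainder bound of Proposition 4, with $\Gamma_n=\operatorname{tr}(A\hat J_{n-1})/2n$. The coefficients $\hat J_n$ with $n\le p$ do not depend on $p$. So $\Gamma_n$ is a combination of connected bridgeless diagrams of mass at most $(Cn)^n$.

**Removing nodes of degree two.** Single out a site $x$. Let $a=(A_{xy})_{y\neq x}$, and let $A'$ be the matrix of the other sites. At $a=0$, the spin at $x$ is independent of the others, and its couplings vanish. The observables $\psi_x\psi_y$ then have covariance $I+A'$ and are uncorrelated with all the other constrained observables. The Hessian of a Legendre transform is the inverse covariance, so
$$\Gamma(A)=\Gamma(A')+\tfrac12a^{\rm T}(I+A')^{-1}a+O(|a|^3).$$
By the Schur complement formula, $\Gamma_{\rm ring}$ satisfies the same relation. Hence no site occurs exactly once or twice in a monomial of $\Gamma-\Gamma_{\rm ring}$.

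Split each diagram of $\Gamma_n-\frac{(-1)^n}{2n}\operatorname{tr}A^n$ according to which node labels coincide. This gives sums over distinct labels on quotient graphs, which are still connected and bridgeless. Quotients with a loop vanish, because $A_{xx}=0$. Quotients with a node of degree at most two produce only the excluded monomials, and no other quotient produces any of those. Their total is therefore zero, and we discard them.

Finally, we return to unrestricted sums by Möbius inversion, again dropping graphs with loops. This only merges nodes, so every remaining graph is a skeleton. A connected bridgeless graph with $n$ edges has at most $n$ nodes, so each of the two conversions multiplies the mass by at most $n^n$. The final mass is at most $(Cn^3)^n$. ∎

### 8.2 Large simple skeletons have many idle edges

Let $G$ be a skeleton with $n$ edges and no multiple edges. We prove that $\omega(G)\ge c\sqrt{n/\ln n}$.

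**One idle edge between two fronts.** Let $P\subset P'$ be nonempty proper fronts whose difference contains a cycle. We claim that there are fronts $P\subseteq S\subset S\cup e\subseteq P'$ such that both ends of $e$ meet $S$ and $E\setminus(S\cup e)$. The edge $e$ is then idle in every sweep through these fronts.

Replacing $P$ and $P'$ by intermediate fronts, we may assume that $D=P'\setminus P$ is minimal. Put $Q=E\setminus P'$. Every component of $D$ touches both $P$ and $Q$, and can be moved into $P$. So $D$ is connected. Minimality also gives the following property, and its analogue with $P$ and $Q$ exchanged.

> If $f\in D$ touches $P$, then no component of $D-f$ both contains a cycle and touches $Q$.

Indeed, otherwise the rest of $D$ could be moved into $P$.

Suppose that $D$ has a leaf $u$, with edge $f$. Then $u$ meets $P$ or $Q$, say $P$. By the property, $D-f$ does not touch $Q$, so $u$ meets $Q$. Then $D-f$ does not touch $P$ either, and $f$ is a bridge of $G$. This is impossible, so $D$ has no leaf.

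Take $f\in D$ touching $P$. Some component of $D-f$ touches $Q$, and by the property it is a tree. Its leaves can only be the two ends of $f$. Hence $D$ is a cycle, of length at least three because $G$ is simple.

Every node of $D$ meets $P$ or $Q$. Label each node by one of these sets that it meets, in such a way that both labels occur. By symmetry, we may assume that at least two nodes have label $P$. Choose a node $z$ with label $Q$. Along the path $D-z$, choose an arc $\alpha$ between two consecutive nodes with label $P$. Then any $e\in\alpha$, together with $S=P\cup(\alpha-e)$, has the required properties. This proves the claim.

**Many such fronts.** Let $Z_0,\dots,Z_{\nu-1}$ be edge-disjoint cycles. For $i\ge1$, let $R_i$ be the component of $E\setminus Z_i$ containing $Z_0$, and put $X_i=E\setminus R_i$. Each $X_i$ is a front containing $Z_i$.

Let $i\neq k$. If $Z_k\subset X_i$, then $R_i\cup Z_i$ is connected and avoids $Z_k$, so $X_k\subseteq X_i\setminus Z_i$. If instead $Z_k\subset R_i$ and $Z_i\subset R_k$, then $X_i$ avoids $Z_k$ and meets $R_k$, so $X_i\subseteq R_k$. Any two of the $X_i$ are thus nested or disjoint. By Dilworth's theorem, some $\ell\ge\sqrt{\nu-1}$ of them are all nested or all disjoint.

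In the nested case, they form a chain of $\ell$ nonempty proper fronts whose successive differences contain cycles. In the disjoint case, apply Lemma 1 with these sets and the remaining single edges as blocks, putting an edge of $Z_0$ last. The initial segments that end with one of the sets $X_i$ form such a chain.

The claim and Lemma 1 now give $\omega(G)\ge\sqrt{\nu-1}-1$. By the theorem of Erdős and Pósa [10], a graph whose number of edges exceeds its number of nodes by at least $C\nu\ln\nu$ contains $\nu$ edge-disjoint cycles, for every $\nu\ge2$. In a skeleton, this excess is at least $n/3$. Together with $\omega\ge1$, this proves the bound. ∎
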